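# HOW FAR BAHADUR'S REPRESENTATION EXTENDS TO MONOTONE PERCENTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

The monotone percentile regression estimator of Casady and Cryer (1976) is compared with approximations which, like the linear term in Bahadur's representation, use only the observation points and the signs of the errors. We assume independent, identically distributed observations, a design density bounded away from zero and infinity, an increasing bi-Lipschitz percentile function, and a uniform version of Bahadur's density conditions. Let $\varphi$ be positive and nondecreasing. If $\sum\log\log n/(n\varphi(n)^2)$ converges, then at a fixed interior point a monotone mean regression is almost surely within $n^{-1/2}\varphi(n)$ of the estimator for all large $n$. If the series diverges, no approximation based on signs has this property. On an interior interval, every such approximation has uniform error at least a constant multiple of $(\log n/n)^{1/3}$, the order of the estimation error itself.

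*AMS subject classifications.* Primary 62G05; Secondary 60F15.

*Key words and phrases.* Monotone regression, Bahadur–Kiefer representation, integral test, Brownian sheet.

## 1. Introduction.

Let $(T_j,Y_j)$, $j\ge1$, be independent, identically distributed pairs. The observation point $T_j$ lies in $[0,1]$, and given $T_j=t$ the response $Y_j$ has distribution function $F_t$. Fix $0<p<1$, put $q=1-p$, and let $\xi(t)$ be the $p$th percentile of $F_t$. When $\xi$ is known to be nondecreasing, as for a growth chart, Casady and Cryer (1976) estimate it at an observation point $x$ by

$$\hat\xi_n(x)=\max_{r\le x}\min_{s\ge x}Z_p\{Y_j\mid j\le n,\ r\le T_j\le s\},\tag{1.1}$$

where $Z_p$ is the smallest sample $p$th percentile. Any monotone interpolation may be used between observation points.

We make three assumptions throughout.

**(A1)** $T_1$ has a density on $[0,1]$ which is bounded away from zero and infinity.

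**(A2)** There are positive constants $c_0,C_0$ with $c_0(t''-t')\le\xi(t'')-\xi(t')\le C_0(t''-t')$ for $t'<t''$.

**(A3)** There are positive constants $\delta_0,M,\alpha_1,\alpha_2$ such that each $F_t$ has a derivative $f_t$ on $[\xi(t)-\delta_0,\xi(t)+\delta_0]$, with $|f_t'|\le M$ there and $\alpha_1\le f_t(\xi(t))\le\alpha_2$.

These are the hypotheses of Corollary 3.2(ii) of Casady and Cryer, supplemented by the upper bound in (A1) and the lower bound in (A2).

Their argument bounds the error at a point by $O((\log\log n/n)^{1/4})$ almost surely. Wright (1984) found the limit distribution on the scale $n^{-1/3}$. It has the same form as that of the monotone mean regression of Brunk (1970), and Álvarez and Yohai (2012) obtained the corresponding result for smooth $M$-estimators. For stochastically ordered families, Mösching and Dümbgen (2020) proved a uniform bound, in probability, of order

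$$\rho_n=(\log n/n)^{1/3}.$$

Dümbgen, Wellner and Wolff (2016) proved a cube root law of the iterated logarithm for the related estimator of a monotone density.

For an ordinary sample percentile much more is known. Bahadur (1966) showed that its error is a multiple of the average of the centered error signs, up to a small remainder. Kiefer (1967) showed that this remainder has order $n^{-3/4}$ in probability and exact order $(\log\log n/n)^{3/4}$ almost surely. Local polynomial percentile estimators have representations of the same kind, both at a point (Chaudhuri (1991)) and uniformly (Guerre and Sabbah (2012)). Since (A3) is a uniform version of Bahadur's hypothesis, one may ask whether the pointwise and uniform theorems of Casady and Cryer can be improved to such representations, with Brunk's estimator in place of the average. We know of no earlier exact rate or lower bound for this remainder.

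Section 2 settles the question at a point. A representation exists, with remainder $O_p(n^{-1/2})$. Its almost sure size is given by an integral test and exceeds $(\log n/n)^{1/2}\log\log n$ infinitely often, so there is no analogue of Kiefer's law of the iterated logarithm. No other function of the signs does better.

The reason is that the jumps of the estimator move as $n$ grows. Roughly speaking, while the sample size doubles, a jump hops across $t$ by a distance $\delta n^{-1/3}$ with probability of order $\delta\log(1/\delta)$. At that moment the remainder is of order $(n\delta)^{-1/2}$.

Section 3 shows that there is no uniform representation in terms of the signs. In order of magnitude, no function of them is closer to $\hat\xi_n$ on an interval than $\xi$ itself.

## 2. The main results.

Write $\xi_j=\xi(T_j)$, $w(t)=f_t(\xi(t))$, $w_j=w(T_j)$, and

$$\varepsilon_j=p-1\{Y_j\le\xi_j\}.$$

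The signs $\varepsilon_j$ are independent of the observation points and have mean zero and variance $\sigma^2=pq$.

**DEFINITION 2.1.** A *sign statistic* is any measurable function of the sequence $(T_j,\varepsilon_j)_{j\ge1}$. The function may depend on the true model. The *linearized estimator* $\xi_n^*$ is given by (1.1), with $Z_p$ replaced by the mean of the values $\xi_j+\varepsilon_j/w_j$ with weights $w_j$. It is interpolated monotonically by any rule based on the $(T_j,\varepsilon_j)$.

**THEOREM 2.2.** *Assume* (A1)–(A3), *let $0<t<1$, and let $\varphi$ be positive and nondecreasing. Put*

$$J(\varphi)=\sum_{n\ge3}\frac{\log\log n}{n\,\varphi(n)^2}.$$

(i) *The sequence $n^{1/2}(\hat\xi_n(t)-\xi_n^*(t))$ is bounded in probability.*

(ii) *If $J(\varphi)<\infty$, then*
$$P\{n^{1/2}|\hat\xi_n(t)-\xi_n^*(t)|>\varphi(n)\ \text{i.o.}\}=0.$$

(iii) *If $J(\varphi)=\infty$, then for every sequence of sign statistics $\zeta_n$, and in particular for $\zeta_n=\xi_n^*(t)$,*
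$$P\{n^{1/2}|\hat\xi_n(t)-\zeta_n|>\varphi(n)\ \text{i.o.}\}=1.$$

Taking constant multiples of $(\log n)^{1/2}(\log\log n)^\gamma$ for $\varphi$ gives the following.

**COROLLARY 2.3.** *Under the same assumptions, with probability one,*

$$\limsup_n\frac{(n/\log n)^{1/2}\,|\hat\xi_n(t)-\xi_n^*(t)|}{(\log\log n)^\gamma}=\begin{cases}\infty,&\gamma\le1,\\0,&\gamma>1.\end{cases}$$

The proof of the theorem needs three lemmas. The letters $c,C$ denote positive constants which may change from line to line. Transforming the $T_j$ by their distribution function preserves the assumptions, so we take them to be uniform from now on.

For an interval $I$ define

$$S_n(I,y)=\sum_{j\le n,\,T_j\in I}(p-1\{Y_j\le y\}),\qquad S_n^*(I,y)=\sum_{j\le n,\,T_j\in I}(\varepsilon_j+w_j(\xi_j-y)),$$

and $D_n=S_n-S_n^*$. Write $S_n(x,y)$ for $S_n([0,x],y)$. This is a right continuous step function of $x$. Let $U_n(y)$ be the left endpoint of the last step on which it is minimal, and define $S_n^*(x,y)$ and $U_n^*(y)$ likewise.

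The sample percentile over $I$ exceeds $y$ exactly when $S_n(I,y)>0$, and the weighted mean does so exactly when $S_n^*(I,y)>0$. Hence, for each observation point $x$,

$$\hat\xi_n(x)>y\iff U_n(y)<x,\qquad \xi_n^*(x)>y\iff U_n^*(y)<x.\tag{2.1}$$

This is the switching relation of Groeneboom (1985). The first lemma is a standard localization; compare Mösching and Dümbgen (2020).

**LEMMA 2.4.** *Let $0<a<b<1$. The following hold outside an event of probability $O(n^{-4})$.*

(a) *Every interval $I\subset[0,1]$ of length $|I|\ge n^{-1/2}$ contains at most $2n|I|$ of $T_1,\dots,T_n$, and at least $qn|I|/2$ for which $\varepsilon_j=p$.*

(b) *For every $x\in[a,b]$, all minimizers of $S_n(\cdot,\xi(x))$ and $S_n^*(\cdot,\xi(x))$ lie within $C\rho_n$ of $x$.*

(c) $\sup_{[a,b]}(|\hat\xi_n-\xi|+|\xi_n^*-\xi|)\le C\rho_n$.

**PROOF.** Bernstein's inequality on a grid of mesh $1/n$ gives (a). It also shows that no grid cell contains more than $C\log n$ points.

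For grid points $x<v$, the sum $S_n((x,v],\xi(x))$ has mean at least $cn(v-x)^2$ and variance at most $Cn(v-x)$. It is less than half its mean with probability at most $\exp(-cn(v-x)^3)$. This is at most $n^{-6}$ when $v-x\ge C\rho_n$.

Since $S_n$ is nonincreasing in $y$ and $n\rho_n^2/\log n\to\infty$, rounding upward to the grid gives $S_n((x,v],\xi(x))>0$ for all $x\in[a,b]$ and $v\ge x+C\rho_n$. Such a $v$ is not a minimizer. Points to the left of $x$, and the sums $S_n^*$, are treated in the same way. This proves (b). Part (c) follows from (2.1), (a), and (b) for a slightly larger interval. ∎

We now rescale near $t$. For $N=2^k$ put

$$x_u=t+uN^{-1/3},\qquad y_z=\xi(t)+zN^{-1/3},$$

$$\Delta(u,z)=\int_0^u w(x_v)\{N^{1/3}(\xi(x_v)-\xi(t))-z\}\,dv.$$

For large $k$ and $|u|\le k$,

$$|\partial_u\Delta|\le C(|u|+|z|),\qquad|\partial_z\Delta|\le C|u|,\qquad\Delta(u,z)\ge cu^2-C|uz|.\tag{2.2}$$

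Let $W$ be a Brownian sheet, two-sided in its second argument. Then $W_k(s,u)=N^{-1/3}W(sN,uN^{-1/3})$ is another such sheet. For $1\le s\le2$ set

$$V(s,u,z)=\sigma W_k(s,u)+s\Delta(u,z).$$

The dependence of $x_u,y_z,\Delta$ and $V$ on $k$ is suppressed.

**LEMMA 2.5.** *The observations and $W$ can be constructed together with the following properties. Given $\mathcal G=\sigma(W,T_j,\varepsilon_j;\ j\ge1)$, the $Y_j$ are independent, each with its conditional law given $(T_j,\varepsilon_j)$. Almost surely, for all large $k$ and all $N\le n\le2N$, $|u|\le k$, $|z|\le k^{1/2}$,*

$$\big|N^{-1/3}\{S_n(x_u,y_z)-S_n(t,y_z)\}-V(n/N,u,z)\big|\le N^{-1/7},\tag{2.3}$$

*the same bound holds for $S_n^*$, and*

$$|E(D_n(I,y_z)\mid\mathcal G)|\le N^{1/7}\quad\text{for all intervals }I\subset[x_{-k},x_k].\tag{2.4}$$

**PROOF.** Put $\tilde T_j=pT_j$ if $\varepsilon_j=-q$, and $\tilde T_j=p+qT_j$ if $\varepsilon_j=p$. These variables are independent and uniform. By Komlós, Major and Tusnády (1975), they can be constructed with a Brownian sheet $W^\circ$ so that, almost surely and uniformly in $x$,

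$$\#\{j\le n:\tilde T_j\le x\}=nx+W^\circ(n,x)-xW^\circ(n,1)+O(\log^2n).$$

For $0\le x\le1$ define

$$\sigma W(n,x-t)=p\{W^\circ(n,p+qx)-W^\circ(n,p+qt)\}-q\{W^\circ(n,px)-W^\circ(n,pt)\},$$

and extend $W$ independently to the whole line. The terms linear in $x$ cancel, so that

$$\sum_{j\le n}\varepsilon_j(1\{T_j\le x\}-1\{T_j\le t\})=\sigma W(n,x-t)+O(\log^2n).$$

Generate the $Y_j$ last, from their conditional laws.

In the stated ranges, $|y_z-\xi_j|\le CkN^{-1/3}$ for $T_j\in I$, and $P(T_j\in I)\le2kN^{-1/3}$. Taylor's formula and (A3) give the following:

- $\sum_{j\le n,T_j\in I}w_j(\xi_j-y_z)$ has variance $O(k^3)$, and its mean is $nN^{-2/3}$ times the increment of $\Delta$ over $I$;
- $D_n(I,y_z)$ has mean $O(k^3)$ and variance $O(k^2N^{1/3})$;
- $E(D_n(I,y_z)\mid\mathcal G)$ has mean and variance $O(k^3)$.

Each is a sum of independent bounded terms. Restrict the level and the endpoints of $I$ to grids of mesh $1/N$. By Bernstein's inequality, outside probability $O(N^{-2})$, all these sums are within $C(k\cdot\text{variance})^{1/2}+Ck$ of their means. With the same exception, each grid strip in either coordinate contains $O(k)$ of the pairs $(T_j,Y_j)$ in the stated ranges. Passing between grid values therefore costs $O(k)$. The Borel–Cantelli lemma completes the proof. ∎

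We next collect some facts about $W_k$. Let $\delta$ be small, put $L=\log(1/\delta)\ge2$, and fix $[s_0,s_0+\tau]\subset[1,2]$. Define

$$B(u)=\sigma W_k(s_0,u),\qquad B_\pm(v)=B(\pm(\delta+v))-B(\pm\delta)\quad(v\ge0),$$

$$\Lambda(s,u)=\sigma W_k(s,u)-B(u),\qquad\Gamma(u)=\sup\{|\Lambda(s,v)|:s_0\le s\le s_0+\tau,\ |v|\le u\}.$$

The processes $\Lambda$, $B_+$, $B_-$ and $B|_{[-\delta,\delta]}$ are independent. By scaling, $\Gamma(u)/(\tau u)^{1/2}$ has the law of a fixed variable $\gamma$, and $E\exp(c\gamma^2)<\infty$ by Fernique's theorem.

Let $g$ be the piecewise linear function with $g((2^l-1)\delta)=2\Gamma(2^{l+1}\delta)$, $l\ge0$. It is nondecreasing, and

$$g(v)\ge2\Gamma(\delta+v),\qquad H:=\int_0^1g'(v)^2dv\le16\tau\sum_{0\le l\le CL}\gamma_l^2,\tag{2.5}$$

where each $\gamma_l$ has the law of $\gamma$. Put $\tilde g=g-g(0)$. Conditionally on $\Lambda$, the Cameron–Martin formula and Hölder's inequality with exponent $L$ give

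$$P\{(B_++\tilde g,B_-+\tilde g)\in\mathcal A\}\le e^{CLH}\,P\{(B_+,B_-)\in\mathcal A\}^{1-1/L}\tag{2.6}$$

for every measurable set $\mathcal A$ of pairs of paths on $[0,1]$. Finally, for $b>0$ and real $\mu$, the reflection principle gives

$$P\{B_+(v)\ge-b-\mu v\text{ on }[0,1]\mid B_+(1)=x\}=1-\exp\{-2b(x+b+\mu)^+/(\sigma^2s_0)\}.\tag{2.7}$$

Call $u\in[-k,k]$ a *$\delta$-minimizer* of $V(s,\cdot,z)$ if its value is within $\delta$ of the minimum over $[-k,k]$. For an integer $i$, let $G_1(\delta,i)$ be the event that, for some $s\in[1,2]$ and $z\in[i,i+1]$, there is a $\delta$-minimizer in $[-\delta,\delta]$. Let $G_2(\delta,i)$ be the event that, for some such $s$ and $z$, there are two of them in $[-\delta,\delta]$ at least $\delta/2$ apart.

**LEMMA 2.6.** *There is a $\delta_1>0$ such that, for $\delta\le\delta_1$, large $k$, and $m=1+|i|$,*

$$P(G_1(\delta,i))\le C\delta L^2m^{-5},\qquad P(G_2(\delta,i))\le C\delta Lm^{-5}.$$

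**PROOF.** Divide $[1,2]$ into $\lceil L^2/\theta\rceil$ equal intervals, where $\theta$ is a small constant, and consider one of them, $[s_0,s_0+\tau]$. Suppose that $u'<u''$ realize $G_2$ at a time $s$ in this interval. One of the eight equal subintervals of $[-\delta,\delta]$, say $I_0$, lies between $u'$ and $u''$. Fix $I_0$ also.

Condition on $\Lambda$ and on the increments of $B$ within the two pieces of $[-\delta,\delta]$ on either side of $I_0$. Let $\Omega$ be the larger of the oscillations of $B$ on these pieces. The variable $Z=(\Omega+g(0))/\delta^{1/2}$ is then fixed, and its unconditional moments of each order are uniformly bounded.

The minima of $V(s,\cdot,z)$ on the two pieces differ by at most $\delta$. By (2.2), those of $B$ differ by at most $2\Gamma(\delta)+Cm\delta$. The latter difference is the increment of $B$ over $I_0$ plus a quantity fixed by the conditioning. This requirement therefore has conditional probability at most

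$$C(\Gamma(\delta)\delta^{-1/2}+m\delta^{1/2}).\tag{2.8}$$

Next compare $V$ at $\delta+v$ with $V$ at $u''$, and $V$ at $-\delta-v$ with $V$ at $u'$. With $f_\pm=B_\pm+\tilde g$ and $b=\delta^{1/2}Z+Cm\delta$, we obtain, for $0\le v\le1$,

$$f_\pm(v)\ge-b-s\{\Delta(\pm(\delta+v),z)-\Delta(\pm\delta,z)\}\ge-b-Cmv.$$

If $m$ exceeds a suitable constant, the expression in braces at $v=1$ is at most $-cm$ for one of the two signs. For $\delta_1$ small we then also have $\max f_\pm(1)\ge cm/2-Z$.

Let $\mathcal A$ be the set of pairs satisfying $f_\pm(v)\ge-b-Cmv$ on $[0,1]$ and, for large $m$, this last inequality. Put $X=|B_+(1)|+|B_-(1)|$. For large $m$, (2.7) and Markov's inequality with the sixteenth power give

$$P\{(B_+,B_-)\in\mathcal A\}\le Cb^2E[(b+m+X)^2;\ X+Z\ge cm/2]\le C\delta(1+Z)^{20}m^{-12}.$$

For bounded $m$ the final bound follows from (2.7) alone. Since $\delta^{-1/L}=e$, inequality (2.6) bounds the conditional probability of $(f_+,f_-)\in\mathcal A$ by

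$$C\delta(1+Z)^{20}m^{-6}e^{CLH}.\tag{2.9}$$

The two requirements are conditionally independent. By (2.5) and Jensen's inequality, $Ee^{2CLH}$ is bounded if $\theta$ is small. By Hölder's inequality, the product of (2.8) and (2.9) has expectation at most

$$C(\tau^{1/2}+m\delta^{1/2})\,\delta m^{-6}\le C\delta m^{-5}/L.$$

Summing over $I_0$ and the time intervals proves the bound for $G_2$. For $G_1$, omit $I_0$ and the factor (2.8), and let $\Omega$ be the oscillation of $B$ on $[-\delta,\delta]$. ∎

**PROOF OF THEOREM 2.2(i) AND (ii).** By Lemma 2.6, almost surely none of the events $G_1(k^{-2},i)$ occurs once $k$ is large. Lemma 2.4(b) and (2.3) then show that, for $N\le n\le2N$ and $|z|\le k^{1/2}$,

$$U_n(y_z)\text{ and }U_n^*(y_z)\text{ are of the form }x_u\text{ with }k^{-2}<|u|\le k.\tag{2.10}$$

Let $1\le\psi\le k$, and suppose that $\hat\xi_n(t)-\xi_n^*(t)>\psi(2N)^{-1/2}$ for some $n\in[N,2N]$. Put $y^*=\xi_n^*(t)$ and $y=y^*+\psi(2N)^{-1/2}$, and write $y=y_z$. By Lemma 2.4(c), both levels are in the range covered by (2.10). There are observation points within $n^{-1/2}$ of $t$ on both sides, so (2.1) and (2.10) give

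$$U_n(y)=x_{u'},\quad U_n^*(y^*)=x_{u''},\qquad u'<-k^{-2},\quad u''>k^{-2}.$$

By (2.2) and (2.3), both $u'$ and $u''$ are $k^{-2}$-minimizers of $V(n/N,\cdot,z)$. For $I=(x_{u'},x_{u''}]$, minimality gives $S_n(I,y)\ge0\ge S_n^*(I,y^*)$. Hence

$$|D_n(I,y)|\ge|y-y^*|\sum_{j\le n,\,T_j\in I}w_j\ge c\psi N^{1/6}(u''-u').\tag{2.11}$$

If instead $\xi_n^*(t)-\hat\xi_n(t)>\psi(2N)^{-1/2}$, the same conclusions follow with $y=\hat\xi_n(t)$, $y^*=y+\psi(2N)^{-1/2}$ and $I=(U_n^*(y^*),U_n(y)]$.

Let $i=\lfloor z\rfloor$, and let $\delta$ be the power of $2$ with $\delta/2<u''-u'\le\delta$. Then $k^{-2}\le\delta\le4k$, and $G_2(\delta,i)$ occurs if $\delta\le\delta_1$. Let $M(\delta,i)$ be the supremum of $|D_n(I,y_z)-E(D_n(I,y_z)\mid\mathcal G)|$ over $n\le2N$, $I\subset[x_{-\delta},x_\delta]$ and $z\in[i,i+1]$. By (2.4) and (2.11),

$$M(\delta,i)\ge c\psi\delta N^{1/6}.\tag{2.12}$$

We use the following maximal inequality (Pollard (1990), Sections 4 and 7). Let $Z_j$ be finitely many independent random elements, let $\mathcal C$ be a Vapnik–Chervonenkis class of subsets of a set $A_0$, and put $\nu=\#\{j:Z_j\in A_0\}$. Then

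$$E\sup_{A\in\mathcal C}\Big|\sum_j(1\{Z_j\in A\}-P(Z_j\in A))\Big|^{16}\le CE\nu^8,$$

where $C$ depends only on the dimension of the class.

Given $\mathcal G$, the random part of a summand of $D_n$ is $1\{y<Y_j\le\xi_j\}-1\{\xi_j<Y_j\le y\}$. Apply the inequality conditionally to $Z_j=(j,T_j,Y_j)$, $j\le 2N$, with

$$A_0=\{|T-t|\le\delta N^{-1/3},\ |Y-\xi(T)|\le C(m+\delta)N^{-1/3}\},\qquad m=1+|i|.$$

The class consists of boxes intersected with $A_0$ and with one of $\{Y\le\xi(T)\}$, $\{Y>\xi(T)\}$. On the event in Lemma 2.4(a) for sample size $2N$, we have $E(\nu^8\mid\mathcal G)\le C(\delta(m+\delta)N^{1/3})^8$. So (2.12) has conditional probability at most

$$C\min\Big\{1,\Big(\frac{m+\delta}{\psi^2\delta}\Big)^8\Big\}.\tag{2.13}$$

Since $G_2(\delta,i)\in\mathcal G$, this may be multiplied by the bound in Lemma 2.6.

For (ii), take $\psi=\psi_k=\min(\varphi(2^k),k)$. Then $\sum\psi_k^{-2}\log k<\infty$, and monotonicity gives $\psi_k^2\ge k$ for large $k$. There are $O(k^{1/2}\log k)$ pairs $(\delta,i)$. For those with $\delta\ge k^{-1/4}$, (2.13) is $O(k^{-2})$. The others contribute at most

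$$C\log k\sum_im^{-5}\sum_\delta\delta\min\{1,(m/(\psi_k^2\delta))^8\}\le C\psi_k^{-2}\log k.$$

Both contributions are summable in $k$, and (ii) follows.

For (i), keep $\psi$ fixed. The variable $\Xi=\sup\sigma|W_k(s,u)|/(1+|u|)$, taken over $1\le s\le2$ and all $u$, is finite, and its law does not depend on $k$. If $\alpha_1z\ge\Xi$, then $V(s,u',z)\ge-\Xi$, while $V(s,1,z)\le2\Xi+C-\alpha_1z$. Thus $z\le C(1+\Xi)$. The same argument with $u''$ bounds $-z$. Comparison with $V(s,0,z)=0$ and (2.2) then give $u''-u'\le C(1+\Xi)$.

On $\{\Xi\le\psi^{1/2}\}$ we therefore need only $m,\delta\le C\psi^{1/2}$. The pairs with $\delta>\delta_1$ contribute $O(1/\psi)$ by (2.13). So do the others, by (2.13), Lemma 2.6 and $\delta L\le C\delta^{1/2}$. Letting $k\to\infty$ and then $\psi\to\infty$ proves (i). ∎

The proof of (iii) looks for exceptional times of the path-valued process $W(s,\cdot)$. Arguments in this spirit appear in Mountford (1992) and Dalang and Mountford (1997). The estimate for Brownian motion in a wedge goes back to Spitzer (1958).

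**PROOF OF THEOREM 2.2(iii).** Put $\delta=\delta_k=\min(\varphi(2^{k+1})^{-2},1/k)$. This sequence is nonincreasing, and $\sum\delta_k\log k=\infty$. Indeed, if $\delta_k=1/k$ infinitely often, then $k\delta_k\not\to0$ and even $\sum\delta_k$ diverges. Otherwise the assertion is the hypothesis. We discard the $k$ with $\delta_k<k^{-2}$, which preserves divergence. Thus $\log k\le L\le2\log k$.

*Step 1: an event which moves the minimizer across $t$.* Let $\eta$ be the largest power of $1/2$ not exceeding $1/\log k$. Take $\tau=\eta^2$ and $s_0=1+l\tau$, where $0\le l<1/(2\tau)$. For large $k$, both $s_0N$ and $\tau N$ are integers. Put $I_\pm=\pm[\delta/4,\delta]$ and $b_\pm=\min_{I_\pm}B$. With large constants $K$ and $\mu$, let $E_{k,l}$ be the event that all of the following hold.

1. $\Lambda(s_0+\tau,\cdot)\ge2\eta\delta^{1/2}$ on $I_-$, and $\Lambda(s_0+\tau,\cdot)\le0$ on $I_+$.
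2. $g(0)\le\delta^{1/2}/4$, $H\le K\eta$, and $\Gamma(u)\le u$ for $u\ge1$.
3. $B\ge-\delta^{1/2}$ on $[-\delta/4,\delta/4]$, $B(\pm\delta)\ge0$, $b_\pm\le-3\delta^{1/2}$, and $\eta/2\le(b_+-b_-)\delta^{-1/2}\le\eta$.
4. $B_\pm(v)\ge-\delta^{1/2}+\mu v+\tilde g(v)$ for $0\le v\le1$.
5. $B_\pm(v)-B_\pm(1)\ge-v$ for $v\ge1$.

We claim that

$$c\eta\delta\le P(E_{k,l})\le C\eta\delta.\tag{2.14}$$

By scaling, condition 1 has a fixed positive probability. The first and third parts of condition 2 have probability tending to one, and $EH\le C\eta$ by (2.5). For large $K$, conditions 1 and 2 therefore have joint probability at least $c$.

For condition 3, scale to $\delta=1$. The variable $b_+-b_-$ is $B(1/4)$ plus an independent variable, which gives the upper bound $C\eta$. For the lower bound, the following event has probability at least $c$: $B\ge-1$ on $[-1/4,0]$, $B(-1)\ge0$, $b_-\in[-5,-4]$, and the path $B-B(1/4)$ on $[1/4,1]$ has its minimum in $[-6,-5]$ and ends above zero. It then suffices that $B\ge-1$ on $[0,1/4]$ and that $B(1/4)$ fall in a specified subinterval of $[0,3]$ of length $\eta/2$. By reflection, this has probability at least $c\eta$.

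Without $\tilde g$, condition 4 has probability between $c\delta$ and $C\delta$, by (2.7). Adding $\tilde g\ge0$ preserves the upper bound. Given any $\Lambda$ satisfying condition 2, we have $LH\le2K$. Applying (2.6) to the set of paths in condition 4 then gives the lower bound $(c\delta)^{L/(L-1)}\ge c'\delta$. Condition 5 has probability at least $c$. Independence now proves (2.14).

On $E_{k,l}$, for large $k$ and every $s\in[s_0,s_0+\tau]$,

$$\min_{I_\pm}V(s,\cdot,1)\le-\tfrac52\delta^{1/2},\qquad V(s,\cdot,1)\ge-2\delta^{1/2}\ \text{ on }[-k,k]\setminus(I_-\cup I_+).\tag{2.15}$$

To verify this, note that $|V-B|\le\delta^{1/2}/4$ on $[-\delta,\delta]$. At $u=\pm(\delta+v)$, (2.2) and (2.5) bound $V$ below by

$$-\delta^{1/2}-g(0)+\mu v-C(\delta+v)\quad(v\le1),\qquad\mu-C(1+v)+cv^2\quad(v\ge1).$$

Both bounds suffice when $\mu$ is large.

Moreover, since $\delta=o(\eta\delta^{1/2})$, conditions 1 and 3 give

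$$\min_{I_+}V(s,\cdot,1)-\min_{I_-}V(s,\cdot,1)\ \begin{cases}\ge\eta\delta^{1/2}/4,&s=s_0,\\ \le-\eta\delta^{1/2}/4,&s=s_0+\tau.\end{cases}\tag{2.16}$$

*Step 2: the events occur infinitely often.* Let $l<l'$, with starting times $s_0<s_0'$. After standardization, the two processes $B_+$ are Brownian motions with correlation $\cos\vartheta=(s_0/s_0')^{1/2}$, where

$$c\eta(l'-l)^{1/2}\le\vartheta\le\pi/4.$$

They are thus the projections of a planar Brownian motion on two unit vectors at angle $\vartheta$. Under condition 4, both stay above $-r$, where $r=\delta^{1/2}/\sigma$, and they end above $2$ if $\mu\ge3$. So the planar motion starts within $2r$ of the apex of a wedge of opening $\pi-\vartheta$, and reaches distance $1$ from the apex without leaving the wedge.

The power map with exponent $\pi/(\pi-\vartheta)$ takes this unit sector to a half disc. There the harmonic measure of the arc is at most $4/\pi$ times the distance from the center. The probability in question is therefore at most

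$$C(2r)^{\pi/(\pi-\vartheta)}\le C\delta^{1/2}e^{-c\vartheta L}.$$

The same holds independently for $B_-$, and condition 3 for $l$ is independent of both sides. Hence

$$P(E_{k,l}\cap E_{k,l'})\le C\eta\delta\exp\{-c(l'-l)^{1/2}\}.$$

Put $E_k=\bigcup_lE_{k,l}$ and $\pi_k=P(E_k)$. The last bound, (2.14) and the Cauchy–Schwarz inequality give

$$c\delta_k\log k\le\pi_k\le C\delta_k\log k.\tag{2.17}$$

For different values of $k$ we use the inequality of Nelson (1973). If $X$ and $X'$ are standard Brownian paths with correlation $\lambda$, then $E[f(X)f'(X')]\le\|f\|_{1+\lambda}\|f'\|_{1+\lambda}$ for nonnegative $f,f'$.

For $k<k'$, the event $E_k$ depends on $W(s,\cdot)$ for $s\le\frac32 2^k$, and $E_{k'}$ depends on it for $s\ge2^{k'}$. Take $f$ and $f'$ to be the conditional probabilities of these events given the paths at the two respective times. The Markov property gives

$$P(E_k\cap E_{k'})\le(\pi_k\pi_{k'})^{1/(1+\lambda)},\qquad\lambda=(\tfrac32\,2^{k-k'})^{1/2}\le(3/4)^{1/2}.$$

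If $k'-k\ge\log k$, this is $(1+o(1))\pi_k\pi_{k'}$ uniformly as $k\to\infty$, because $\pi_k\ge ck^{-2}$. The remaining $k'$ satisfy $\pi_{k'}\le C\pi_k$, and together contribute at most $C\pi_k^{1.07}\log k\le C\pi_k$.

When $\sum\pi_k=\infty$, the lemma of Kochen and Stone (1964) states that

$$P(E_k\text{ i.o.})\ge\limsup_j\frac{(\sum_{k\le j}\pi_k)^2}{\sum_{k,k'\le j}P(E_k\cap E_{k'})}.$$

By (2.17) and the preceding bounds, the right side equals one.

*Step 3: the signs leave the estimator undetermined.* Suppose that $E_k$ occurs and $k$ is large. Take the first $l$ for which $E_{k,l}$ occurs, and put

$$Q_n=\min_{u\in I_+}S_n^*(x_u,y_1)-\min_{u\in I_-}S_n^*(x_u,y_1).$$

By (2.16) and Lemma 2.5, $Q_n$ changes sign between $n=s_0N$ and $n=(s_0+\tau)N$. One observation changes it by at most $C$. So there is a $\mathcal G$-measurable $n=n_k$ in this range with $|Q_n|\le C$. Let $r_-<t<r_+$ be points at which the two minima are attained.

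Put $d=(N\delta)^{-1/2}$ and $R=\delta^{1/2}N^{1/6}$. The interval $[x_{-\delta},x_\delta]$ contains at most $C\delta N^{2/3}=CR/d$ points. Hence, for a constant $C_1$,

$$S_n((r_-,x_u],y_1+d)\ge D_n((r_-,x_u],y_1+d)-C_1R\qquad(u\in I_+),$$

$$S_n((x_u,r_+],y_1-d)\le D_n((x_u,r_+],y_1-d)+C_1R\qquad(u\in I_-).$$

Let $F_k^+$ be the event that the first right side is positive for all $u\in I_+$. Let $F_k^-$ be the event that the second is negative for all $u\in I_-$.

By Lemma 2.4(b), (2.2), (2.3) and (2.15), every minimizer of $S_n(\cdot,y_1\pm d)$ is of the form $x_u$ with $u\in I_-\cup I_+$. The event $F_k^+$ excludes $I_+$ at level $y_1+d$, and $F_k^-$ excludes $I_-$ at level $y_1-d$. So (2.1) gives

$$\hat\xi_n(t)>y_1+d\ \text{ on }F_k^+,\qquad\hat\xi_n(t)\le y_1-d\ \text{ on }F_k^-.\tag{2.18}$$

Given $\mathcal G$, the summands of $D_n$ are independent and bounded. At the levels $y_1\pm d$, and for $T_j\in[x_{-\delta},x_\delta]$, a summand has variance between $cN^{-1/3}$ and $CN^{-1/3}$ if $\varepsilon_j=p$, and variance zero otherwise. All interval sums have conditional mean $o(R)$, by (2.4).

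By Kolmogorov's inequality, the partial sums from $t$ to $x_\delta$ stay within $C_2R$ of zero with conditional probability at least $1/2$. The independent sum over $(r_-,t]$ has variance at least $cR^2\to\infty$, by Lemma 2.4(a). By the Berry–Esseen theorem, it exceeds $(C_1+C_2)R$ with conditional probability at least $c$. Thus $P(F_k^+\mid\mathcal G)\ge c$. Interchanging the sides gives $P(F_k^-\mid\mathcal G)\ge c$.

Let $F_k=F_k^+$ if $\zeta_{n_k}\le y_1$, and $F_k=F_k^-$ otherwise. This choice is $\mathcal G$-measurable. On $F_k$, (2.18) gives

$$|\hat\xi_n(t)-\zeta_n|>d\ge n^{-1/2}\varphi(n),\qquad n=n_k.$$

Given $\mathcal G$, the event $F_k$ involves finitely many responses, all with observation points in $[x_{-\delta},x_\delta]$. These intervals shrink to $t$, and almost surely no $T_j$ equals $t$. Among the infinitely many $k$ for which $E_k$ occurs, we can therefore choose a $\mathcal G$-measurable subsequence involving disjoint sets of responses. Along it the $F_k$ are conditionally independent. The second Borel–Cantelli lemma finishes the proof. ∎

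Further smoothness of the model does not remove the effect, as the next example shows.

**EXAMPLE 2.7.** Let $p=1/2$, let $T_j$ be uniform, and let $Y_j=T_j+e_j$ with independent standard normal errors. Then (A1)–(A3) hold. Here $\hat\xi_n$ is the monotone median regression, and $\xi_n^*$ is Brunk's unweighted estimator computed from $T_j+(\pi/2)^{1/2}\operatorname{sgn}e_j$. At each fixed interior point their difference is $O_p(n^{-1/2})$. Yet with probability one it exceeds, in absolute value, every multiple of $(\log n/n)^{1/2}\log\log n$ infinitely often.

## 3. Uniform approximation on an interval.

Casady and Cryer proved uniform strong consistency on interior intervals, and Lemma 2.4(c) supplies the rate $\rho_n$. We now show that subtracting a term based on the signs cannot improve this rate.

**THEOREM 3.1.** *Assume* (A1)–(A3), *and let $0<a<b<1$. There are positive finite constants $K_1,K_2$ with the following property. For every sequence of random functions $\zeta_n$ whose values at $T_1,\dots,T_n$ are sign statistics,*

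$$P\{\liminf_n\,(n/\log n)^{1/3}\sup_{a\le x\le b}|\hat\xi_n(x)-\zeta_n(x)|\ge K_1\}=1.$$

*For $\zeta_n=\xi$ and for $\zeta_n=\xi_n^*$, the corresponding limit superior is at most $K_2$ with probability one.*

**PROOF.** The upper bound follows from Lemma 2.4(c).

For the lower bound, let $Y_j'$ be a conditionally independent copy of $Y_j$ given $(T_j,\varepsilon_j)$, independently for each $j$. Let $\hat\xi_n'$ and $S_n'$ be computed from the pairs $(T_j,Y_j')$. Put $h=\kappa\rho_n$, with $\kappa$ a small constant. We shall prove that

$$P\Big\{\max_{j\le n,\ T_j\in[a,b]}|\hat\xi_n(T_j)-\hat\xi_n'(T_j)|\le c_0h\Big\}=O(n^{-4}).\tag{3.1}$$

This suffices. Let $A_n$ be the event that $|\hat\xi_n-\zeta_n|\le c_0h/2$ at all these points, and let $A_n'$ be the same event for $\hat\xi_n'$. Given all the signs and observation points, the two events are independent and equally likely. Hence $P(A_n)^2\le P(A_n\cap A_n')=O(n^{-4})$, and the Borel–Cantelli lemma applies.

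To prove (3.1), condition on $T_1,\dots,T_n$. By Lemma 2.4(a), we may assume that every interval $I$ with $|I|\ge n^{-1/2}$ contains between $qn|I|/2$ and $2n|I|$ of them. Choose $cn^{0.3}$ disjoint windows $[x-n^{-0.3},x+n^{-0.3}]$ in $[a,b]$, and consider one of them. Put

$$y=\xi(x),\quad y'=\xi(x+h),\quad X_j=p-1\{Y_j\le y\},\quad X_j'=p-1\{Y_j'\le y'\},\quad m=\lceil1/h\rceil.$$

Order the observations by $T_j$. In $[x-2h,x-h]$ choose at least $cnh^2/\log^2n$ runs of $3m$ consecutive points, any two runs being separated by at least $m\log^2n$ points. For such a run $J$, let $E_J$ be the event that both of the following hold:

- from the start of $J$ to the right end of the window, $S_n'(\cdot,y')$ attains its minimum only in the first third of $J$;
- from the left end of the window to the end of $J$, $S_n(\cdot,y)$ attains its minimum only in the last third of $J$.

When Lemma 2.4(b) holds for both samples, all minimizers of these two functions lie in the window. Then $E_J$ and (2.1) imply, at every observation point in the middle third of $J$, that

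$$\hat\xi_n'>y'\ge y+c_0h\ge\hat\xi_n+c_0h.\tag{3.2}$$

We bound $P(E_J)$ from below by imposing independent conditions inside $J$, to its left, and to its right.

*Inside the run.* Let $\omega_0=0,\omega_1,\dots,\omega_{3m}$ be the partial sums of the signs in $J$. Put $b_1=\min_{i\le m}\omega_i$ and $b_3=\min_{i\ge2m}\omega_i$. For a large constant $D$, require

$$b_1\le-2m^{1/2},\qquad\omega_{3m}-b_3\ge2m^{1/2},$$

$$\omega_m-b_1,\ \ \omega_{2m}-b_3\in[Dm^{1/2},(D+1)m^{1/2}].$$

These conditions involve only the signs in the first and last thirds. By Donsker's theorem, they have probability bounded away from zero.

Given those signs, exactly one value of $\omega_{2m}-\omega_m$ in the lattice $pm+\mathbb Z$ makes $0<b_3-b_1\le1$. That value is at most $2m^{1/2}$ in magnitude. By the de Moivre–Laplace theorem it is taken with probability at least $c_1m^{-1/2}$, where $c_1$ does not depend on $D$.

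Require that this value be taken and that $|\omega_i-\omega_m|\le(D-1)m^{1/2}$ for $m\le i\le2m$. The probability of taking the value but violating the bound in the first half of this range is at most $CD^{-2}m^{-1/2}$. To see this, apply Kolmogorov's inequality to that half, and the bound $Cm^{-1/2}$ for binomial point probabilities to the other. Time reversal treats the second half in the same way. For large $D$, all our conditions on the signs thus have probability at least $cm^{-1/2}$. They imply that $\omega_i\ge b_1+m^{1/2}$ on the middle third.

Next require that no $j\in J$ has $\xi_j<Y_j'\le y'$, and that exactly two $j\in J$, both in the middle third, have $\xi_j<Y_j\le y$. Given the signs, each of these individual occurrences has probability between $ch$ and $Ch$ if $\varepsilon_j=p$, and is impossible otherwise. The middle third has $qm+O(m^{1/2})$ positive signs, and $1\le mh\le2$. So this requirement has conditional probability at least $c$.

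The partial sums of $X_j'$ over $J$ are now the $\omega_i$. They have their minimum only in the first third, and end at least $2m^{1/2}$ above it. The partial sums of $X_j$ equal $\omega_i$ on the first third, are at least $\omega_i-2$ on the middle third, and equal $\omega_i-2$ on the last. Their minimum $b_3-2<b_1$ is attained only in the last third, and is less than $-2m^{1/2}$.

For $E_J$ it therefore suffices that two walks stay above $-m^{1/2}$ within the window. These are the sums of $-X_j$ going left from $J$, and the sums of $X_j'$ going right from $J$.

*Outside the run.* Suppose that independent, uniformly bounded steps $Z_j$ have means at least $ch$. Then $Ee^{-c'hZ_j}\le1$ for a small $c'$. By the supermartingale maximal inequality, their sums stay above $-m^{1/2}$ with probability at least

$$1-\exp(-c'hm^{1/2})\ge ch^{1/2}.\tag{3.3}$$

This applies directly to the left walk, whose points satisfy $T_j\le x-h$.

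In the right walk, the steps with $T_j\ge x+2h$ have mean at least $ch$. The others, at most $8nh$ in number, have mean at least $-Ch$. For each of these others, multiply the law of $(\varepsilon_j,Y_j')$ by the density $1+Kh\varepsilon_j$, and call the resulting measure $Q$. Since $E(\varepsilon_jX_j')=pq+O(h)$, a large constant $K$ makes all the means at least $ch$.

If $A$ is the event that the right walk stays above $-m^{1/2}$, then (3.3) and Hölder's inequality give

$$ch^{1/2}\le Q(A)\le P(A)^{3/4}\{E(dQ/dP)^4\}^{1/4},\qquad E(dQ/dP)^4\le(1+Ch^2)^{8nh}\le n^{C\kappa^3}.$$

Here $C$ does not depend on $\kappa$. Choose $\kappa$ so small that $P(A)\ge ch^{2/3}n^{-1/100}$. Multiplying the three bounds,

$$P(E_J)\ge ch^{5/3}n^{-1/100}.\tag{3.4}$$

*Combining the runs.* Suppose that $E_J$ and $E_{J'}$ both occur, with $J$ to the left of $J'$. Consider the stretch from a minimizer of $S_n'$ in $J$ to a minimizer of $S_n$ in $J'$. On it $\sum X_j'\ge0\ge\sum X_j$, and it contains at least $m\log^2n$ points.

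In $[x-2h,x-h]$, however, $X_j-X_j'$ has mean $F_{T_j}(y')-F_{T_j}(y)\ge ch$ and variance at most $Ch$. Bernstein's inequality and a union bound over stretches give

$$P(E_J\cap E_{J'})\le n^2\exp(-c\log^2n).$$

By (3.4) and Bonferroni's inequality, some $E_J$ occurs in the window with probability at least

$$c\,n^{99/100}h^{11/3}/\log^2n-n^4\exp(-c\log^2n)\ge n^{-1/4}$$

for large $n$, because $2/9+1/100<1/4$.

The windows are independent given the observation points. The probability that no $E_J$ occurs in any of them is thus at most $\exp(-cn^{0.05})$. Together with (3.2) and Lemma 2.4, this proves (3.1). ∎
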